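# Convergence and Selection of the Iterates in Biased Adaptive Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

The bias of a Monte Carlo gradient estimator is usually sent to zero slowly, because reducing it is expensive. Existing guarantees for non-convex objectives then control the gradient, but they do not show that the parameters converge. We prove that they do converge when the biased estimator is the gradient of a tame surrogate objective, however slowly the bias vanishes. For step sizes $n^{-\gamma}$ with $2/3<\gamma<1$, almost every bounded run of SGD, Adagrad or AMSGRAD converges to a single critical point. The critical set may be singular, and no convexity or Polyak-Łojasiewicz condition is assumed. The main step extends the Łojasiewicz–Kurdyka theorem to time-dependent potentials: every bounded trajectory of a definable non-autonomous gradient system has finite length. We also show that a non-summable bias selects the limit, which must be critical for the leading term of the bias along the critical set. For Importance Weighted Autoencoders (IWAE), this term is the $\chi^2$-divergence between the posterior and the encoder. Counterexamples show that convergence can fail if the bias is not a gradient, or if its schedule is rounded to integers.

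## 1 Introduction

Let $V:\mathbb R^d\to\mathbb R$ be a smooth non-convex objective, minimized by the recursion
$$
\theta_{n+1}=\theta_n-\gamma_nA_nH_n .
$$
Here $A_n$ is an adaptive matrix, and $H_n$ estimates $\nabla V(\theta_n)$ with a bias of size $b_n$. Surendran, Fermanian, Godichon-Baggioni and Le Corff [1] bound the gradient at a random iterate. They show that a slowly decreasing bias is enough to retain the unbiased rate. For IWAE [8], they obtain such a bias by using $n^\alpha$ samples at iteration $n$.

A bound of this kind leaves two questions open. Do the parameters converge? If so, does the vanishing bias affect the model that is learned? The questions matter because the critical points of these models are not isolated. In an autoencoder, the likelihood does not depend on the encoder at all, so the encoder is moved only by the bias and the noise.

The single-limit theorems known to us for non-convex objectives treat the bias as a forcing term, and require at least
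$$
\sum_n\gamma_nb_n<\infty. \tag{1}
$$
For an arbitrary bias, this condition cannot be weakened. However, it excludes the economical schedules that motivate [1].

We remove (1) by using a structure that many estimators share: their mean is the gradient of a surrogate objective $V_n$. For IWAE, the surrogate is the negative variational bound. The distance from $V_n$ to $V$ then plays no role. What matters is the speed at which the level sets of $V_n$ move, and for tame families this speed is always integrable.

Our contributions are as follows.

- We prove a length bound for time-dependent gradient systems that are definable in an o-minimal structure (Theorem 4.1). The potential need not converge as time grows.
- We deduce almost sure convergence to a single point for biased stochastic approximation with adaptive steps and momentum, without (1) (Theorem 4.2).
- We show that a non-summable bias confines the limit to a subset of the critical set, and that this subset does not depend on the optimizer (Theorem 4.4). Proposition 4.6 shows why the hypotheses are needed.
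- We apply these results to the joint training of the decoder and the encoder in IWAE, with a mean number of samples of order $n^\alpha$ for any $\alpha>0$ (Theorem 5.1). We also treat zeroth-order methods and decaying weight decay.

**Organization of the paper.** Section 2 reviews earlier work, and Section 3 gives the framework and assumptions. Section 4 contains the results and Section 5 the applications. The main proofs are in the appendix.

## 2 Setting and Related Works

**Convergence of the iterates.** Bounded trajectories of an autonomous gradient flow have finite length when the potential is analytic [23] or definable [20]. This fails for general $C^\infty$ potentials [2]. Huang and Takáč [19] and Chill and Jendoubi [9] allow a forcing term that decays fast enough to be integrable. Stochastic versions are given in [31, 13, 25]. The range $\gamma>2/3$ that we use appears in [13, 25].

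**Biased Stochastic Approximation.** Tadić and Doucet [32] show that biased iterates approach a neighborhood of the critical set. Rates at a random iterate are given in [1] for adaptive steps and in [18] for multilevel estimators. The recent analysis of importance-weighted statistics in [29] uses condition (1), with $b_n$ the inverse sample size.

**Selection by vanishing perturbations.** In convex optimization, a slowly vanishing penalty selects a particular minimizer [3, 10, 4]. For non-convex objectives, slow motion along a smooth, nondegenerate manifold of minimizers has been described in small-parameter limits [21, 7]. The regularizing effect of the variational gap is discussed in [30]. Our results concern the limit of a single run, and allow degenerate and singular critical sets.

**Tools.** Our proof starts from the talweg, the curve on which the gradient is smallest within each level set [20, 6, 11]. Daniilidis and Drusvyatskiy [12] prove finite length for tame sweeping processes, which are a different class of time-dependent dynamics. To our knowledge, the new ingredients are the integrable bound (8) on the motion of the level sets and the time-dependent Lyapunov function built from it.

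## 3 Adaptive Stochastic Approximation

### 3.1 Framework

Let $\gamma_n=C_\gamma n^{-\gamma}$ with $C_\gamma>0$ and $\gamma\in(2/3,1)$, and let $\rho\in[0,1)$. Starting from $\theta_1\in\mathbb R^d$ and $m_0=0$, consider
$$
m_n=\rho m_{n-1}+(1-\rho)H_n,\qquad \theta_{n+1}=\theta_n-\gamma_nA_nm_n. \tag{2}
$$
The variables $\theta_n,m_{n-1},A_{n-1}$ are $\mathcal F_n$-measurable, and $H_n$ is $\mathcal F_{n+1}$-measurable. For a closed ball $B$, let $\mathcal E_B$ be the event that $\theta_n\in B$ for all $n$.

A random sequence $(\Delta_n)$ is *negligible on $B$* if, for some $\nu>0$,
$$
\sum_n n^{1-2\gamma+\nu}\,\mathbb E\big[\|\Delta_n\|^2\mathbf 1_{\mathcal E_B}\big]<\infty .
$$
A sequence bounded on $\mathcal E_B$ by $Cn^{-a}$, with $a>1-\gamma$, is negligible. By Young's inequality, a negligible sequence satisfies $\mathbb E[\mathbf 1_{\mathcal E_B}\sum_n\gamma_n\|\Delta_n\|]<\infty$.

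Throughout, *definable* refers to a fixed o-minimal structure containing $\mathbb R_{\mathrm{an,exp}}$ [15, 16]. Definable functions include polynomials, $\exp$, $\log$, real powers and restrictions of real-analytic functions to closed balls. They are stable under algebraic operations and composition.

A function on $\mathbb R^d$ is *tame* if its restriction to every ball is definable. A function on $[1,\infty)\times\mathbb R^d$ is *tame* if its restriction to every $[1,\infty)\times B$ is definable. Gradients are always taken in the space variable.

### 3.2 Assumptions

**H1** $V$ is tame and $C^1$. There is a tame $C^1$ function $(t,\theta)\mapsto V_t(\theta)$ such that $\nabla V_t\to\nabla V$ locally uniformly as $t\to\infty$. On each ball, for some $L$,
$$
\|\nabla V_t(\theta)-\nabla V_{t'}(\theta')\|\le L\big(\|\theta-\theta'\|+|\log(t/t')|\big).
$$

No rate is imposed on the convergence of $\nabla V_t$. For analytic $V,R,R_j$, H1 holds for $V_t=V+\sum_{j=1}^Jt^{-j\alpha}R_j$ with any $\alpha>0$. It also holds for $V_t=V+R/\log(1+t)$.

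**H2** For each ball $B$, there is $M$ such that $\|H_n\|\le M$ whenever $\theta_n\in B$. Moreover,
$$
r_n=\mathbb E[H_n\mid\mathcal F_n]-\nabla V_n(\theta_n)
$$
is negligible on $B$.

The bias is therefore $\nabla(V_n-V)(\theta_n)+r_n$, and only its second part has to be summable.

**H3** The matrices $A_n$ are symmetric and bounded by a deterministic constant. For each ball $B$, there is $\lambda>0$ such that $A_n\succeq\lambda I_d$ on $\mathcal E_B$, and $(A_n-A_{n-1})$ is negligible on $B$.

The last assumption is needed only to locate the limit.

**H4** There are a tame $C^1$ function $R$ and positive numbers $\varepsilon_n\to0$ such that, locally uniformly,
$$
\nabla V_n=\nabla V+\varepsilon_n\nabla R+o(\varepsilon_n).
$$

## 4 Convergence Results

### 4.1 A time-dependent Łojasiewicz theorem

**Theorem 4.1.** *Let $f:[1,\infty)\times\mathbb R^d\to\mathbb R$ be tame and $C^1$, let $K$ be a closed ball, and let $\omega_0:[1,\infty)\to(0,\infty)$ be definable and integrable. There exist $t_0,C<\infty$ with the following property. If $t_1>t_0$, $y:[t_1,\infty)\to K$ is locally absolutely continuous, $u$ is measurable, and*
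$$
\langle\nabla f(t,y(t)),y'(t)\rangle\le-\|\nabla f(t,y(t))\|^2+u(t)^2\quad\text{a.e.}, \tag{3}
$$
*then*
$$
\int_{t_1}^\infty\|\nabla f(t,y(t))\|\,dt\le C+\int_{t_1}^\infty\frac{u(t)^2}{\omega_0(t)}\,dt .
$$
*In particular, every bounded solution of $y'=-\nabla f(t,y)$ on $[1,\infty)$ has finite length and converges.*

The proof is valid in any o-minimal structure on the real field. When $f$ does not depend on $t$, the last statement is Kurdyka's theorem [20].

### 4.2 Convergence of the iterates

**Theorem 4.2.** *Assume that H1–H3 hold. Then, for every ball $B$,*
$$
\mathbb E\Big[\mathbf 1_{\mathcal E_B}\sum_{n\ge1}\gamma_n\|\nabla V_n(\theta_n)\|\Big]<\infty. \tag{4}
$$
*Almost surely on $\{\sup_n\|\theta_n\|<\infty\}$, the sequence $(\theta_n)$ converges to a point $\theta_\infty$ with $\nabla V(\theta_\infty)=0$.*

The usual descent argument controls the squares of the norms in (4). Control of the norms themselves gives convergence. It also gives a rate, obtained by keeping only the terms with indices in $\{n,\dots,2n\}$.

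**Corollary 4.3.** *Assume that H1–H3 hold. Let $N$ be uniform on $\{n,\dots,2n\}$ and independent of the run, and let $b_n=\sup_{j\ge n}\sup_B\|\nabla V_j-\nabla V\|$. Then*
$$
\mathbb E\big[\mathbf 1_{\mathcal E_B}\|\nabla V_N(\theta_N)\|\big]=o(n^{-(1-\gamma)}),\qquad
\mathbb E\big[\mathbf 1_{\mathcal E_B}\|\nabla V(\theta_N)\|\big]=\mathcal O(n^{-(1-\gamma)}+b_n).
$$

The exponent approaches $1/3$ as $\gamma\downarrow2/3$. For general smooth functions, [1] gives the exponent $1/4$ for the gradient norm. Unlike the constants in [1], ours depend on the geometry of the surrogate and are not explicit.

### 4.3 Selection of the limit

Let $\mathcal N(\theta)$ be the set of all limits of $c_j\nabla V(\theta^j)$, where $\theta^j\to\theta$ and $c_j>0$. Define
$$
\mathcal S=\{\theta:\ \nabla V(\theta)=0,\ -\nabla R(\theta)\in\mathcal N(\theta)\}.
$$

**Theorem 4.4.** *Assume that H1–H4 hold and that $\sum_n\gamma_n\varepsilon_n=\infty$.*

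*(i) Almost surely on bounded runs, $\theta_\infty\in\mathcal S$.*

*(ii) In each open ball, the critical set of $V$ has a finite partition into $C^1$ manifolds, independent of $R$, such that every point of $\mathcal S$ is critical for the restriction of $R$ to its manifold. In particular, $R$ takes finitely many values on each bounded part of $\mathcal S$.*

*(iii) Suppose also that $V_n=V+\varepsilon_nR$ with $V,R$ analytic, and that $\sum_n\gamma_n\varepsilon_n^p=\infty$ for all $p\ge1$. Then, almost surely on bounded runs, $\theta_\infty$ is a limit of exact critical points of $V+\varepsilon R$ along a sequence $\varepsilon\downarrow0$.*

The algorithm thus satisfies the first-order conditions of a two-level problem: minimize $V$, and then minimize $R$ among the solutions. Neither the matrices $A_n$ nor the momentum enter the definition of $\mathcal S$.

### 4.4 Application to Adagrad and AMSGRAD

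Fix $\delta>0$ and $a_n\in(0,1]$. With operations taken coordinate-wise, set $v_0=0$ and $v_n=(1-a_n)v_{n-1}+a_nH_n^2$.

**Proposition 4.5.** *Under H2, assumption H3 holds for $A_n=I_d$ and in the following cases.*

*(i) $A_n=\mathrm{Diag}(\delta+v_n)^{-1/2}$, with $a_n=\mathcal O(n^{-a})$ for some $a>1-\gamma$.*

*(ii) $A_n=\mathrm{Diag}(\delta+\max_{j\le n}v_j)^{-1/2}$.*

Case (i) with $a_n=1/n$ is Adagrad as defined in [1]. It also covers RMSProp and Adam with a growing averaging window. Case (ii) is AMSGRAD. Adam with a fixed window is excluded, since it can fail even without bias [27].

### 4.5 Sharpness of the assumptions

**Proposition 4.6.** *Take $A_n=I_d$, $\rho=0$ and $V=0$. The following examples have no noise.*

*(i) For every bounded positive sequence $(b_n)$ with $\sum_n\gamma_nb_n=\infty$, there is a linear bias of size $\mathcal O(b_n)$ in $\mathbb R^2$ for which the iterates are bounded and do not converge.*

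*(ii) If $\sum_n\gamma_n\varepsilon_n<\infty$, the conclusion $\theta_\infty\in\mathcal S$ can fail.*

*(iii) Let $0<\alpha<(1-\gamma)/5$. There is a family $(W_\varepsilon)_{0<\varepsilon\le1}$ of functions on $\mathbb R^2$ such that $V_t=W_{t^{-\alpha}}$ satisfies H1, with the following property. The iterates driven by $H_n=\nabla W_{\varepsilon_n}(\theta_n)$ from $\|\theta_1\|=1$ converge when $\varepsilon_n=n^{-\alpha}$. They are bounded and do not converge when $\varepsilon_n=1/\lceil n^\alpha\rceil$.*

By (iii), a tame family with a monotone schedule is not enough. The regularity of the schedule matters too.

## 5 Applications

### 5.1 IWAE with a growing number of samples

Let $\theta=(\psi,\phi)$ collect the decoder and encoder parameters, and let $V(\theta)=-\mathbb E[\log p_\psi(X)]$. Write $w_\theta(x,U)$ for the reparameterized importance weight. The law of $U$ does not depend on $\theta$, and $\mathbb E[w_\theta(x,U)]=p_\psi(x)$. With a fresh observation $X_n$ and fresh variables $U_{n,i}$, the IWAE update is
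$$
H_n=-\nabla_\theta\log\Big(\frac1{k_n}\sum_{i=1}^{k_n}w_\theta(X_n,U_{n,i})\Big)\Big|_{\theta=\theta_n}.
$$

**H5** Every point of $\mathbb R^d$ has a complex neighborhood on which the functions $\theta\mapsto\log w_\theta(x,u)$ extend holomorphically and are bounded uniformly in $(x,u)$.

This holds when $X$ and $U$ range over compact sets and $\log w$ is jointly analytic. Define
$$
R(\theta)=\tfrac12\,\mathbb E\big[\chi^2\big(p_\psi(\cdot\mid X)\,\|\,q_\phi(\cdot\mid X)\big)\big].
$$

**Theorem 5.1.** *Assume that H5 holds, and use any algorithm of Proposition 4.5. Choose the sample sizes in one of two ways:*

- *$k_n-1$ is an independent Poisson variable with mean $n^\alpha$, for any $\alpha>0$;*
- *$k_n=\lceil n^\alpha\rceil$, with $\alpha>(1-\gamma)/2$.*

*Then, almost surely on bounded runs, $(\psi_n,\phi_n)$ converges, and $\psi_\infty$ is a critical point of the exact expected log-likelihood.*

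*If moreover $\alpha\le1-\gamma$, then $\theta_\infty\in\mathcal S$ and $\nabla_\phi R(\theta_\infty)=0$. In this case, with $N$ as in Corollary 4.3,*
$$
\mathbb E\big[\mathbf 1_{\mathcal E_B}\|\nabla_\phi R(\theta_N)\|\big]=\mathcal O\big(n^{-(1-\gamma-\alpha)}+n^{-\alpha}\big).
$$

Condition (1) would require $\alpha>1-\gamma$. At or below that threshold, the schedule constrains both networks. The decoder must be critical for the $\chi^2$-divergence along its manifold of critical points of the likelihood. The encoder reaches a critical point of that divergence, although the signal-to-noise ratio of its gradient is known to vanish as the sample size grows [26].

### 5.2 Zeroth-order gradients and weight decay

In this subsection $V$ is analytic, and all statements concern almost every bounded run.

**Zeroth-order gradients.** Let $X_n$ be uniform on the unit sphere, let $\tau_n=n^{-\alpha}$, and set
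$$
H_n=\frac d{\tau_n}\big(V(\theta_n+\tau_nX_n)-V(\theta_n)\big)X_n .
$$
The mean of $H_n$ is the gradient of $\mathbb E[V(\theta+\tau_nU)]$, where $U$ is uniform in the unit ball [17]. This function is analytic in $(\tau,\theta)$ and equals $V+\tau^2\operatorname{tr}\nabla^2V/(2d+4)+\mathcal O(\tau^4)$.

The iterates therefore converge for every $\alpha>0$. If $2\alpha\le1-\gamma$, Theorem 4.4 applies with $R$ the trace of the Hessian. A preference of zeroth-order methods for flat minima was established for convex objectives in [33].

**Decaying weight decay.** Add $\varepsilon_n\theta_n$ to an unbiased, locally bounded gradient estimator, with $\varepsilon_n=n^{-\alpha}$ or $\varepsilon_n=1/\log(1+n)$. The iterates converge in every case. When $\sum_n\gamma_n\varepsilon_n=\infty$, Theorem 4.4 applies with $R(\theta)=\|\theta\|^2/2$. This is a non-convex counterpart of Tikhonov selection [3, 10].

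## 6 Discussion

A bias that derives from a tame surrogate can vanish slowly without preventing convergence of the iterates. When it is not summable against the step sizes, it also constrains the limit. A Monte Carlo schedule therefore affects which solution is found, as well as the cost of finding it.

The results are conditional on boundedness, and they give first-order conditions rather than local minimality. We do not treat $1/2<\gamma\le2/3$. For $\gamma\le1/2$, noise in a flat direction already prevents convergence. The example in Proposition 4.6(iii) is not an IWAE model, and we do not know whether rounding can cause the same failure for IWAE when $\alpha\le(1-\gamma)/2$.

## A Convergence Proofs

### A.1 Facts on definable sets

Sets described by first-order formulas from definable sets are definable. In particular, derivatives and suprema of definable functions are definable. We use the following facts from [15, 16].

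- **Monotonicity.** A definable real function on a half-line is eventually $C^1$ and monotone. Hence a bounded definable curve has an integrable derivative near infinity.
- **Choice.** A definable family of nonempty sets has a definable selection.
- **Cell decomposition.** Let $D\subset\mathbb R^2$ be definable with bounded vertical sections, and fix finitely many definable subsets of $D$ and definable maps on $D$. For some $t_0$, the set $D\cap\{t>t_0\}$ is a finite disjoint union of *graphs* $\{v=c(t)\}$ and *bands* $\{c_-(t)<v<c_+(t)\}$. The functions $c,c_\pm$ are definable and $C^2$ on $(t_0,\infty)$. Each piece is contained in or disjoint from each given subset, and the given maps are $C^2$ on each band.
- **Uniform finiteness.** In a definable family of subsets of $\mathbb R$, the number of connected components is bounded.
- **Critical values.** A definable $C^1$ real function on a definable $C^1$ manifold has finitely many critical values.

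### A.2 Proof of Theorem 4.1

The time $t_0$ is increased finitely many times below, always independently of $y$ and $u$.

**Step 1: a bounded coordinate for the values of $f$.** Let $D=\{(t,v):t>1,\ v\in f(t,K)\}$. On $D$, define
$$
\mu(t,v)=\min\{\|\nabla f(t,x)\|:\ x\in K,\ f(t,x)=v\},
$$
and choose a definable minimizer $\bar x(t,v)$.

Decompose $D\cap\{t>t_0\}$ so that $\mu$ and $\bar x$ are $C^2$ on each band. Refine the decomposition so that, on each band, one index $i$ and one sign satisfy $\pm\partial_v\bar x_i=\|\partial_v\bar x\|_\infty$.

On a band, set $s=\pm\sqrt d\,\bar x_i$. Then $|s|\le\Lambda:=\sqrt d\max_K\|x\|$. Differentiating $f(t,\bar x(t,v))=v$ in $v$ gives
$$
1=\langle\nabla f(t,\bar x),\partial_v\bar x\rangle\le\mu\,\partial_vs .
$$
Thus $(t,v)\mapsto(t,s(t,v))$ is a definable $C^2$ diffeomorphism from the band onto an open set $\Omega\subset(t_0,\infty)\times[-\Lambda,\Lambda]$. Write its inverse as $(t,\sigma)\mapsto(t,g(t,\sigma))$. The function $g$ is strictly increasing in $\sigma$, and
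$$
0\le\partial_\sigma g(t,\sigma)\le\mu(t,g(t,\sigma)). \tag{5}
$$
For a graph, set $g(t,\sigma)=c(t)$ and $\Omega=(t_0,\infty)\times(-1,1)$. Then (5) holds in this case too.

**Step 2: the level sets move at an integrable speed.** Fix a graph or a band. For each $t$, consider the ratios
$$
\frac{|\partial_tf(t,x)-\partial_tg(t,\sigma)|}{\|\nabla f(t,x)\|},\qquad (t,\sigma)\in\Omega,\quad x\in K,\quad f(t,x)=g(t,\sigma), \tag{6}
$$
with the conventions $0/0=0$ and $a/0=\infty$ for $a>0$. Let $h(t)$ be the minimum of $1$ and their supremum. The function $h$ is definable.

Choose a definable pair $(\hat\sigma(t),\hat x(t))$ at which the ratio is at least $h(t)/2$. This curve is bounded, so it is eventually $C^1$ with an integrable derivative. Differentiating $f(t,\hat x(t))=g(t,\hat\sigma(t))$ gives
$$
\partial_tf-\partial_tg=\partial_\sigma g\;\hat\sigma'-\langle\nabla f,\hat x'\rangle. \tag{7}
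$$
By (5) and the definition of $\mu$, we have $\partial_\sigma g\le\|\nabla f(t,\hat x(t))\|$. Hence (7) gives
$$
h\le2\big(|\hat\sigma'|+\|\hat x'\|\big).
$$
So $h$ is integrable near infinity. It is eventually monotone, and therefore tends to zero. For large $t$ we then have $h(t)<1$, so $h(t)$ equals the supremum of (6).

Let $\omega$ be the sum of $\omega_0$ and the functions $h$ of all graphs and bands. After increasing $t_0$, the function $\omega$ is positive, definable, $C^1$ and integrable on $(t_0,\infty)$. On every piece,
$$
|\partial_tf(t,x)-\partial_tg(t,\sigma)|\le\omega(t)\,\|\nabla f(t,x)\|\quad\text{whenever }x\in K,\ f(t,x)=g(t,\sigma). \tag{8}
$$

**Step 3: inequalities along the curve.** Put $v(t)=f(t,y(t))$ and $G(t)=\|\nabla f(t,y(t))\|$. The function $v$ is locally absolutely continuous, and (3) gives
$$
v'\le\partial_tf-G^2+u^2\quad\text{a.e.}
$$

For almost every $t$ at which $(t,v(t))$ lies on a graph $\{v=c(t)\}$, we have $v'=c'$. Then (8) yields $G^2\le\omega G+u^2$, and so
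$$
G\le\omega+u^2/\omega. \tag{9}
$$

Now fix a band, and let $O$ be the set of times at which $(t,v(t))$ lies in it. For $t\in O$, put $\sigma(t)=s(t,v(t))$. Differentiating $v(t)=g(t,\sigma(t))$ and using (8), we obtain
$$
-\partial_\sigma g\;\sigma'\ge G(G-\omega)-u^2 .
$$
On $\Omega$, define the definable $C^1$ function
$$
P(t,\sigma)=\frac{\partial_\sigma g(t,\sigma)}{\mu(t,g(t,\sigma))+\omega(t)}\in[0,1].
$$
Since $0\le\mu(t,v(t))\le G(t)$, we have
$$
\frac{G(G-\omega)}{\mu+\omega}\ge G-2\omega .
$$
Indeed, if $G\ge\omega$, the left side is at least $G(G-\omega)/(G+\omega)\ge G-2\omega$. If $G<\omega$, it is at least $G(G-\omega)/\omega\ge G-\omega$. It follows that
$$
G\le-P(t,\sigma(t))\,\sigma'(t)+2\omega+u^2/\omega\quad\text{a.e. on }O. \tag{10}
$$

**Step 4: integration over a band.** The curve may enter the band infinitely often, so we use a cutoff. For $0<\eta<1/4$, let $\zeta_\eta:\mathbb R\to[0,1]$ be $C^1$, supported in $[\eta,1-\eta]$, and equal to $1$ on $[2\eta,1-2\eta]$. Take it semialgebraic jointly in $\eta$ and its argument. Set
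$$
P_\eta=P\cdot\zeta_\eta\Big(\frac{g-c_-}{c_+-c_-}\Big)\ \text{ on }\Omega,\qquad P_\eta=0\ \text{ elsewhere}.
$$
Over any compact time interval, $P_\eta$ vanishes outside a compact subset of $\Omega$. Hence it is $C^1$ on $(t_0,\infty)\times\mathbb R$.

The sets $\{t:\partial_tP_\eta(t,\sigma)>0\}$ and $\{t:\partial_tP_\eta(t,\sigma)<0\}$ form definable families indexed by $(\eta,\sigma)$. Together they have at most $\ell$ components, for some constant $\ell$. Since $0\le P_\eta\le1$,
$$
\int_{\mathbb R}\int_{t_0}^\infty|\partial_tP_\eta(t,\sigma)|\,dt\,d\sigma\le2\Lambda\ell\qquad\text{for all }\eta. \tag{11}
$$

Extend $\sigma(t)$ by $-\infty$ when $v(t)\le c_-(t)$, and by $+\infty$ when $v(t)\ge c_+(t)$. Define the Lyapunov function
$$
\Psi(t)=\int_{-\infty}^{\sigma(t)}P_\eta(t,\tau)\,d\tau\in[0,2\Lambda].
$$
Because of the cutoff, near any time outside $O$ the function $\Psi$ equals either $0$ or $\int_{\mathbb R}P_\eta(t,\tau)\,d\tau$. It is therefore locally absolutely continuous on $[t_1,\infty)$, and
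$$
-\mathbf 1_O(t)\,P_\eta(t,\sigma(t))\,\sigma'(t)\le-\Psi'(t)+\int_{\mathbb R}|\partial_tP_\eta(t,\tau)|\,d\tau\quad\text{a.e.}
$$
By (11), the integral of the left side over any $[t_1,T]$ is at most $2\Lambda(1+\ell)$.

Multiply (10) by the cutoff and integrate over $O\cap[t_1,T]$. Letting $T\to\infty$ and $\eta\to0$, Fatou's lemma gives
$$
\int_OG\le2\Lambda(1+\ell)+\int_O\big(2\omega+u^2/\omega\big).
$$
Sum over the finitely many bands and add (9) for the graphs. Since $\omega$ is integrable and $\omega\ge\omega_0$, the stated bound follows. For the last assertion, take $u=0$ and $\omega_0(t)=t^{-2}$. ∎

### A.3 Proof of Theorem 4.2

Fix a ball $B$. All constants below are deterministic, and "negligible" means negligible on $B$.

**Filtering the noise.** Let $\xi_n=(H_n-\mathbb E[H_n\mid\mathcal F_n])\mathbf 1_{\{\theta_n\in B\}}$. Set $e_1=0$ and
$$
e_{n+1}=(1-n^{-\gamma})e_n+\gamma_nA_{n-1}\xi_n .
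$$
The variables $A_{n-1}\xi_n$ are bounded martingale differences. Hence $\|e_n\|\le C$ for all $n$, and
$$
\mathbb E[\|e_{n+1}\|^2\mid\mathcal F_n]\le(1-n^{-\gamma})\|e_n\|^2+Cn^{-2\gamma}.
$$
Since $\gamma<1$, induction gives $\mathbb E\|e_n\|^2=\mathcal O(n^{-\gamma})$. Since $\gamma>2/3$, the sequence $(e_n)$ is negligible. Moreover, $\|e_n\|^2+C\sum_{j\ge n}j^{-2\gamma}$ is a nonnegative supermartingale whose mean tends to zero. So $e_n\to0$ almost surely.

**Removing the momentum.** We use the standard shift of the iterates, as in [1]. With $\kappa=\rho/(1-\rho)$, we have $m_n=H_n-\kappa(m_n-m_{n-1})$. Set
$$
y_n=\theta_n+e_n-\kappa\gamma_nA_{n-1}m_{n-1}.
$$
On $\mathcal E_B$, substitution in (2) gives
$$
y_{n+1}-y_n=-\gamma_n\big(A_{n-1}\nabla V_n(\theta_n)+\Delta_n\big),
$$
where
$$
\Delta_n=A_{n-1}r_n+(A_n-A_{n-1})(H_n+\kappa m_{n-1})-\kappa\Big(1-\frac{\gamma_{n+1}}{\gamma_n}\Big)A_nm_n+\frac{e_n}{C_\gamma}.
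$$
On this event, $\|H_n\|\le M$ and $\|m_n\|\le M$. By H2 and H3, all four terms of $\Delta_n$ are negligible.

**Interpolation.** Let $y(t)$ be the piecewise affine curve with $y(n)=y_n$, and let $\gamma(t)=C_\gamma t^{-\gamma}$. On $\mathcal E_B$, for $t\in[n,n+1]$,
$$
\|y(t)-\theta_n\|\le\|e_n\|+\|e_{n+1}\|+C\gamma_n .
$$
In particular, $y$ stays in a deterministic closed ball $K$. The sequence
$$
\bar\Delta_n=\|\Delta_n\|+\|e_n\|+\|e_{n+1}\|+\gamma_n
$$
is negligible, because $\gamma>1-\gamma$. By H1, for $t\in[n,n+1]$,
$$
\|\nabla V_t(y(t))-\nabla V_n(\theta_n)\|\le C\bar\Delta_n. \tag{12}
$$
Also, $\nabla V_t$ is bounded on $K$ uniformly in $t$, and $\gamma_n/\gamma(t)=1+\mathcal O(1/n)$. Hence, on $(n,n+1)$,
$$
y'(t)=-\gamma(t)\big(A_{n-1}\nabla V_t(y(t))+\Delta(t)\big),\qquad\|\Delta(t)\|\le C\bar\Delta_n. \tag{13}
$$

**Applying Theorem 4.1.** The function $f(t,\theta)=\frac\lambda2\gamma(t)V_t(\theta)$ is tame and $C^1$. By (13), the bound $A_{n-1}\succeq\lambda I_d$ and Young's inequality,
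$$
\langle\nabla f(t,y),y'\rangle\le-\|\nabla f(t,y)\|^2+\tfrac14\gamma(t)^2\|\Delta(t)\|^2 .
$$
Take $\omega_0(t)=t^{-1-\nu}$, where $\nu$ is the exponent in the negligibility of $(\bar\Delta_n)$. Theorem 4.1 gives a deterministic $t_1$ such that, on $\mathcal E_B$,
$$
\int_{t_1}^\infty\gamma(t)\|\nabla V_t(y(t))\|\,dt\le C+C\sum_nn^{1-2\gamma+\nu}\bar\Delta_n^2 .
$$
The right side is integrable on $\mathcal E_B$, and so is $\sum_n\gamma_n\bar\Delta_n$. Together with (12), this proves (4).

By (13), $y$ has finite length almost surely on $\mathcal E_B$. Since $y_n-\theta_n\to0$, the iterates converge. Since $\sum_n\gamma_n=\infty$, (4) gives $\liminf_n\|\nabla V_n(\theta_n)\|=0$, and H1 yields $\nabla V(\theta_\infty)=0$. Finally, the event of boundedness is a countable union of events $\mathcal E_B$. ∎

### A.4 Proof of Theorem 4.4

**(i)** By (4) and $\sum_n\gamma_n\varepsilon_n=\infty$, there is a subsequence along which $\nabla V_n(\theta_n)/\varepsilon_n\to0$. By H4, $\nabla V(\theta_n)/\varepsilon_n\to-\nabla R(\theta_\infty)$ along this subsequence. Thus $\theta_\infty\in\mathcal S$.

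**(ii)** We use the existence of Thom stratifications [22]. A continuous definable function $V$ on an open ball admits a finite definable $C^1$ stratification, compatible with any given definable subset, with two properties:

- The restriction of $V$ to each stratum is $C^1$ and has constant rank.
- If points $\theta^j$ of a stratum $\Gamma$ converge to a point $\theta$ of another stratum $\Gamma'$, then every limit of the spaces $\ker d(V|_\Gamma)(\theta^j)$ contains $\ker d(V|_{\Gamma'})(\theta)$.

Take this stratification compatible with the critical set. Let $\theta$ belong to a stratum $\Gamma'$ of the critical set, so that $\ker d(V|_{\Gamma'})(\theta)=T_\theta\Gamma'$.

Let $z=\lim_jc_j\nabla V(\theta^j)\in\mathcal N(\theta)$. Along a subsequence, all $\theta^j$ lie in one stratum $\Gamma$ and the kernels converge. If $\Gamma=\Gamma'$, then $z=0$. Otherwise, $\nabla V(\theta^j)$ is orthogonal to $\ker d(V|_\Gamma)(\theta^j)$, so $z$ is orthogonal to $T_\theta\Gamma'$.

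For $\theta\in\mathcal S$, it follows that $\theta$ is a critical point of $R|_{\Gamma'}$. There are finitely many strata, and $R$ has finitely many critical values on each.

**(iii)** Suppose that the conclusion fails. Then there are a closed ball $B'$ centered at $\theta_\infty$ and $\bar\varepsilon>0$ such that $\nabla V+\varepsilon\nabla R$ does not vanish on $B'\times(0,\bar\varepsilon]$.

Łojasiewicz's inequality [5, Theorem 6.4] states the following. If $F_1,F_2$ are continuous subanalytic functions on a compact subanalytic set, and $F_2$ vanishes wherever $F_1$ does, then $|F_1|\ge c|F_2|^p$ for some $c>0$ and $p\ge1$.

It gives $\|\nabla V+\varepsilon\nabla R\|\ge c\varepsilon^p$ on $B'\times[0,\bar\varepsilon]$. Hence $\sum_n\gamma_n\|\nabla V_n(\theta_n)\|=\infty$, which by (4) has probability zero on bounded runs. ∎

### A.5 Proof of Proposition 4.5

The case $A_n=I_d$ is immediate. In the other cases, $A_n\preceq\delta^{-1/2}I_d$, and $A_n\succeq(\delta+M^2)^{-1/2}I_d$ on $\mathcal E_B$.

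In case (i), $\|v_n-v_{n-1}\|_\infty\le a_nM^2$ on $\mathcal E_B$. So $\|A_n-A_{n-1}\|=\mathcal O(n^{-a})$, which is negligible.

In case (ii), the diagonal entries of $A_n$ are non-increasing. So $\sum_n\|A_n-A_{n-1}\|^2\le d/\delta$. Negligibility follows by taking $\nu\le2\gamma-1$. ∎

### A.6 Proof of Proposition 4.6

We identify $\mathbb R^2$ with $\mathbb C$.

**(i)** Take $\theta_1=1$ and $H_n=ib_n\theta_n$, so that $\theta_{n+1}=(1-i\gamma_nb_n)\theta_n$. The modulus increases to a finite limit because $\sum_n\gamma_n^2<\infty$. The argument decreases by $\arctan(\gamma_nb_n)$ at step $n$. These decrements tend to zero and have an infinite sum, so the limit set is a whole circle.

**(ii)** In dimension one, take $R(\theta)=\theta^2/2$ and $H_n=\varepsilon_n\theta_n$, with $\gamma_n\varepsilon_n<1$. Then $\mathcal S=\{0\}$. However, $\theta_\infty=\theta_1\prod_n(1-\gamma_n\varepsilon_n)$ is nonzero whenever $\theta_1\ne0$.

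**(iii)** We use a moving sawtooth, as in ratchet models from physics [28]. Let $b(x)=140x^3(1-x)^3\mathbf 1_{[0,1]}(x)$, which is a probability density. Put $\eta=\varepsilon^2/5$. Let $T_\varepsilon$ be the $2\pi$-periodic function with $T_\varepsilon(0)=0$ and
$$
T_\varepsilon'(x)=1-\frac{2\pi}\eta\,b\Big(\frac x\eta\Big),\qquad0\le x\le2\pi .
$$
Let $\zeta$ be a piecewise polynomial $C^2$ function, equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$. Set
$$
W_\varepsilon(\theta)=\varepsilon^4\,\zeta(|\theta|)\,T_\varepsilon(\arg\theta+\varepsilon).
$$
This function is definable in $(\varepsilon,\theta)$. The first and second derivatives of $(\varepsilon,x)\mapsto T_\varepsilon(x+\varepsilon)$ are $\mathcal O(\varepsilon^{-2})$ and $\mathcal O(\varepsilon^{-4})$, respectively. Hence $\nabla W_\varepsilon=\mathcal O(\varepsilon^2)$, and $\nabla W_\varepsilon(\theta)$ is Lipschitz in $(\varepsilon,\theta)$. This gives H1.

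For $|\theta|\ge1$, the gradient is orthogonal to $\theta$. For any schedule, $|\theta_n|$ is therefore non-decreasing and bounded, as in (i). When $\varepsilon_n=n^{-\alpha}$, convergence follows from Theorem 4.2.

Now let $\varepsilon_n=1/\lceil n^\alpha\rceil$. A lift $x_n\in\mathbb R$ of $\arg\theta_n$ satisfies
$$
x_{n+1}=x_n-\arctan\big(\gamma_n\varepsilon_n^4\,T_{\varepsilon_n}'(x_n+\varepsilon_n)/|\theta_n|^2\big).
$$
Call *stage $k$* the set of indices with $\varepsilon_n=1/k$. Put $\eta_k=1/(5k^2)$ and $I_k=[-1/k,-1/k+\eta_k]$. For large $k$, the following hold during stage $k$.

- Every step has size at most $C\gamma_nk^{-2}\le\eta_k$.
- If $x_n\notin I_k+2\pi\mathbb Z$, then $x_{n+1}\le x_n-c\gamma_nk^{-4}$.
- The sum of $\gamma_nk^{-4}$ over the stage is of order $k^{(1-\gamma)/\alpha-5}$, which tends to infinity.

Suppose that $(\theta_n)$ converges. Then so does $(x_n)$, since its increments vanish. By the last two properties, $x_n$ visits $I_k+2\pi\mathbb Z$ in every late stage $k$. After changing the lift, $x_n\to0$ and these visits are to $I_k$ itself.

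After such a visit, the first two properties keep $x_n\le-1/k+2\eta_k$ up to and including the first index of stage $k+1$. But
$$
-\frac1k+2\eta_k<-\frac1{k+1}.
$$
So stage $k+1$ starts strictly to the left of $I_{k+1}$. As $x_n$ remains near $0$, it decreases throughout that stage and never visits $I_{k+1}$. This is a contradiction. ∎

## B IWAE

### B.1 Expansion of the variational gap

Let $V^{(k)}(\theta)=-\mathbb E\log\big(k^{-1}\sum_{i\le k}w_\theta(X,U_i)\big)$. Its pointwise expansion in $1/k$ is known [24, 14]. We need a version with analytic coefficients and control of the gradient.

**Lemma B.1.** *Under H5, $V$ is analytic. There are analytic functions $R_1=R,R_2,\dots$ such that, for every $J\ge2$ and locally uniformly in $\theta$,*
$$
\nabla V^{(k)}=\nabla V+\sum_{j=1}^{J-1}k^{-j}\nabla R_j+\mathcal O(k^{-J}).
$$

*Proof.* Fix a real parameter. By Cauchy's estimates, we can shrink its complex neighborhood so that $|\operatorname{Im}\log w_\theta(x,u)|\le\pi/8$ for all $(x,u)$. All averages of the weights then lie in a compact subset of the sector $\{z\neq0:|\arg z|\le\pi/8\}$. This includes $Z_\theta(x)=\mathbb E[w_\theta(x,U)]$. Hence $V$ and $V^{(k)}$ extend holomorphically.

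Let $D_k=k^{-1}\sum_{i\le k}(w_\theta(X,U_i)/Z_\theta(X)-1)$. The variable $1+D_k$ stays in a fixed compact subset of the open right half-plane. Taylor's formula gives
$$
V^{(k)}-V=-\mathbb E\log(1+D_k)=\sum_{l=2}^{2J-1}\frac{(-1)^l}l\,\mathbb E[D_k^l]+\mathcal O\big(\mathbb E|D_k|^{2J}\big).
$$
Given $X$, $D_k$ is an average of bounded, centered, independent variables. So the remainder is $\mathcal O(k^{-J})$.

Let $M_j=\mathbb E[(w_\theta/Z_\theta-1)^j\mid X]$, which is bounded and holomorphic in $\theta$. Expanding the power gives
$$
\mathbb E[D_k^l\mid X]=k^{-l}\sum_{\mathcal P}k(k-1)\cdots(k-|\mathcal P|+1)\prod_{I\in\mathcal P}M_{|I|},
$$
where $\mathcal P$ ranges over the partitions of $\{1,\dots,l\}$ without singletons. This is a polynomial in $1/k$ with no constant term. Only $l=2$ contributes to the order $1/k$, and it gives $R_1=\mathbb E[M_2]/2=R$.

We have obtained an expansion of $V^{(k)}$ with holomorphic coefficients, uniformly on a complex neighborhood. Cauchy's estimates allow us to differentiate it. The coefficients of an asymptotic expansion are unique, so they do not depend on $J$ or on the neighborhood. ∎

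### B.2 Proof of Theorem 5.1

The estimator $H_n$ is a convex combination of the vectors $-\nabla\log w_\theta(X_n,U_{n,i})$. By H5, it is locally bounded, and its conditional mean given $\mathcal F_n$ and $k_n$ is $\nabla V^{(k_n)}(\theta_n)$.

**Deterministic sample sizes.** We have $1/k_n=n^{-\alpha}+\mathcal O(n^{-2\alpha})$. Take $V_t=V+t^{-\alpha}R$. Lemma B.1 gives $r_n=\mathcal O(n^{-2\alpha})$ on each ball, which is negligible because $2\alpha>1-\gamma$.

**Poisson sample sizes.** Choose $J\ge2$ with $J\alpha>1-\gamma$, and write $(k)_j=k(k+1)\cdots(k+j-1)$. Each $1/(k)_j$ has an expansion in powers of $1/k$ with leading term $k^{-j}$. A triangular change of basis in Lemma B.1 therefore gives analytic functions $\tilde R_j$, with $\tilde R_1=R$, such that
$$
\nabla V^{(k)}=\nabla V+\sum_{j=1}^{J-1}\frac{\nabla\tilde R_j}{(k)_j}+\mathcal O\Big(\frac1{(k)_J}\Big).
$$
If $k-1$ is Poisson with mean $\tau\ge1$, then for $j\le J$,
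$$
\mathbb E\Big[\frac1{(k)_j}\Big]=\sum_{l\ge0}\frac{e^{-\tau}\tau^l}{(l+j)!}=\tau^{-j}\,\mathbb P(k-1\ge j)=\tau^{-j}+\mathcal O(\tau^{-J}).
$$
Take $V_t=V+\sum_{j=1}^{J-1}t^{-j\alpha}\tilde R_j$. Then $r_n=\mathcal O(n^{-J\alpha})$ on each ball, which is negligible.

**Conclusion.** In both cases, H1, H2 and H4 hold with $\varepsilon_n=n^{-\alpha}$, and H3 holds by Proposition 4.5. Theorem 4.2 gives convergence to a critical point.

If $\alpha\le1-\gamma$, Theorem 4.4 gives $\theta_\infty\in\mathcal S$. Since $\nabla_\phi V\equiv0$, every vector of $\mathcal N(\theta_\infty)$ has a zero encoder component. Hence $\nabla_\phi R(\theta_\infty)=0$.

Finally, $\nabla_\phi R=n^\alpha\nabla_\phi V_n+\mathcal O(n^{-\alpha})$ on $B$. The stated rate then follows from Corollary 4.3. ∎
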